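\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prefix}{\!\upharpoonright\!}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\widehat m}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{On Normality and Equidistribution in Real Bases:\\ A Pisot Dichotomy for Separator Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separator enumerator $f$ names a dense set of reals by finite words, and a real $x$ is $f$-normal if finite-state transducers cannot compress the names of its approximations. Mayordomo asked whether $f$-normality is an equidistribution property of the best approximations $a_n^f(x)$ from below. Pulari showed that this fails for general enumerators and holds for invertible finite-state relabelings of an integer base, and asked how far the positive answer extends.

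We give the exact answer for the positional enumerators $f(w)=\sum_j w_j\beta^{-j}$, with digits $0,\dots,k-1$ and any real base $1<\beta\le k$. The $f$-normal numbers are those whose scaled errors $\beta^n(x-a_n^f(x))$ equidistribute for some fixed measure if and only if $\beta$ is a Pisot number. In that case $f$-normality coincides with classical $\beta$-normality. In every other base, including the Salem and transcendental ones, there is a $\beta$-normal number whose relativized finite-state dimension is zero. If $\beta$ is neither Pisot nor Salem, we also prove that independent, identically distributed digits of full support almost surely sum to a $\beta$-normal number modulo one, however small their entropy.
\end{abstract}

\section{Introduction}

Normality in an integer base $k$ has two very different descriptions. By Wall's theorem \cite{Wall}, $x$ is normal exactly when $(k^nx)$ is uniformly distributed modulo one. It is also normal exactly when finite automata cannot compress its digits, that is, when its finite-state dimension is $1$ \cite{Dai,BHV}. Mayordomo \cite{May} extended the second description to arbitrary naming systems for real numbers, called separator enumerators. Each enumerator $f$ gives a dimension $\dim^f_\FS$ and a notion of $f$-normality. These dimensions satisfy a point-to-set principle, and they underlie the stronger normality notions of Calvert et al.\ \cite{Cal}.

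Mayordomo asked whether the first description extends as well, in terms of the best approximations $a_n^f(x)$ to $x$ from below by names of length at most $n$. Pulari \cite{Pul} constructed two enumerators that have the same best approximations at a point, but give it dimensions $0$ and $1$. He recovered an equidistribution criterion for invertible Mealy-machine relabelings of base $k$, and asked for the widest natural family in which such a criterion survives.

In Pulari's positive result, the words of a given length name distinct points of a grid. We study the basic enumerators for which this fails, namely $f(w)=\sum_j w_j\beta^{-j}$ with digits $0,\dots,k-1$ and a real base $1<\beta\le k$. For $\beta<k$ a number typically has a continuum of expansions, and $f$-normality requires all of them to be incompressible. Two sequences now generalize $k^nx \bmod 1$. One is the scaled error
\[
r_n(x)=\beta^n\bigl(x-a_n^f(x)\bigr).
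\]
The other is the orbit of $x$ under $x\mapsto\beta x\bmod 1$, and $x$ is called $\beta$-normal if this orbit equidistributes for the Parry measure.

\medskip
\noindent\emph{For which bases $\beta$ does equidistribution of these sequences characterize $f$-normality?}
\medskip

We show that for both sequences the answer is: exactly the Pisot numbers (Theorem~\ref{thm:main}). If $\beta$ is Pisot, then $x$ is $f$-normal if and only if it is $\beta$-normal, if and only if $(r_n(x))$ equidistributes for a certain absolutely continuous measure. If $\beta$ is not Pisot, then no measure gives such a criterion for $(r_n(x))$, and there is a $\beta$-normal $x$ with $\dim^f_\FS(x)=0$. No Diophantine hypothesis on $\beta$ is needed, and the alphabet may be the smallest possible one, $k=\lceil\beta\rceil$. In classical terms, $\beta$ fails to be Pisot exactly when some $\beta$-normal number has an expansion of zero entropy. For example, there is a set $S\subset\N$ of density zero such that $\sum_{j\in S}(2/3)^j$ is normal in base $3/2$.

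When $\beta$ is neither Pisot nor Salem, normal numbers with compressible expansions also arise at random. If the digits $d_j$ are independent and identically distributed, and each digit has positive probability, then $\sum_jd_j\beta^{-j} \bmod 1$ is almost surely $\beta$-normal (Theorem~\ref{thm:random}).

The closest earlier dichotomy is due to Berend and Frougny \cite{BF} and, for the smallest alphabet, Frougny and Pelantov\'a \cite{FP}. It says that a finite automaton can convert arbitrary expansions into greedy ones if and only if $\beta$ is Pisot. Our result is a statistical counterpart: outside the Pisot case the conversion can raise the entropy from zero to its maximum. On the Pisot side, Almarza and Figueira \cite{AF} studied normality of the greedy expansion through finite-state martingales. Akiyama, Kaneko and Kim \cite{AKK} showed that many piecewise linear maps with Pisot slope have the same generic points. Our positive result uses the same finiteness of carries as \cite{AKK}, in the spirit of \cite{DLN}. The normality theorems for self-similar measures in \cite{HS,ABS} assume a Pisot base that is multiplicatively independent of a contraction ratio; see \cite{Alg} for a survey and for the problem of going beyond Pisot bases. In Theorem~\ref{thm:random} the base is not Pisot and the contraction ratio is exactly $1/\beta$.

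The negative results come from the carry between two expansions of one number. We show that a little randomness in the digits makes this carry absolutely continuous. Two ideas here come from the recent proofs of the exact overlaps conjecture \cite{OAI,KK}: slow growth of sumsets converts entropy into variance, and variances from different scales can be summed. We need them for digits that depend on the current carry, and we transport variance between scales much as in the exponential drift of Benoist and Quint \cite{BQ}. In Salem bases the carry has only logarithmic entropy, and even this has to be produced by steering one of its Galois conjugates. The steering uses sign-constrained digits, an idea of Akiyama and Komornik \cite{AK}.

Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:negative} proves the negative results. Section~\ref{sec:pisot} treats Pisot bases and completes the dichotomy, and Section~\ref{sec:random} treats random digits.

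\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$ is an integer, $\Sigma=\{0,\dots,k-1\}$ and $1<\beta\le k$. We write $w\prefix n$ for a prefix, $\sigma$ for the shift, $H$ for Shannon entropy with natural logarithms, and $h$ for the entropy of a shift-invariant measure. The total variation distance, a supremum over events, is denoted by $\|\cdot\|$. The letter $C$ denotes constants that may change from line to line.

For a finite or infinite bounded integer word put $\pi(w)=\sum_{j\ge1}w_j\beta^{-j}$. Let $A=(k-1)/(\beta-1)\ge1$. Then $\pi(\Sigma^\infty)=[0,A]$, and for $w\in\Sigma^*$ we put
\[
I(w)=\pi(w\Sigma^\infty)=\bigl[\pi(w),\,\pi(w)+A\beta^{-|w|}\bigr].
\]

\begin{definition}[The base-$\beta$ enumerator]
For $w\in\Sigma^*$ let $f(w)=\pi(w)$ if $\pi(w)<1$, and $f(w)=0$ otherwise. For $x\in[0,1)$ put
\[
a_n^f(x)=\max\{f(w):|w|\le n,\ f(w)\le x\},\qquad r_n(x)=\beta^n\bigl(x-a_n^f(x)\bigr).
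\]
\end{definition}

The image of $f$ is dense in $[0,1)$, so $f$ is a separator enumerator. A finite-state transducer is a deterministic finite automaton over $\Sigma$ that writes a word of $\Sigma^*$ on each transition.

\begin{definition}[Relativized finite-state dimension \cite{May}]
For a finite-state transducer $T$ let $K^T(w)=\min\{|u|:T(u)=w\}$ and $K^{T,f}_\delta(x)=\min\{K^T(w):|f(w)-x|<\delta\}$. Put
\[
\dim^f_\FS(x)=\inf_T\liminf_{\delta\to0}\frac{K^{T,f}_\delta(x)}{\log_k(1/\delta)}.
\]
The number $x$ is \emph{$f$-normal} if $\dim^f_\FS(x)=1$.
\end{definition}

By monotonicity, $\delta$ may be restricted to a geometric sequence. For a word $w$, let $\langle w\rangle$ be the invariant probability measure on the orbit of $w^\infty$. The \emph{limit measures} of a sequence $d$ are the weak limit points of $\langle d\prefix n\rangle$. We fix a convex metric $\dist$ for weak convergence. By \cite{DM} and \cite{LNP} respectively,
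\begin{equation}\label{eq:fs}
\dim_\FS(d)=\inf_T\liminf_{n}\frac{K^T(d\prefix n)}n=\inf\Bigl\{\frac{h(\lambda)}{\log k}:\lambda\text{ a limit measure of }d\Bigr\}.
\end{equation}

Let $\tau(x)=\beta x\bmod1$ on $[0,1)$. The greedy expansion $e(x)$ has digits $e_j=\lfloor\beta\tau^{j-1}x\rfloor$. Its prefixes are the \emph{admissible} words, and there are $O(\beta^n)$ of length $n$. The map $\tau$ has a unique absolutely continuous invariant probability measure $m_\beta$, the Parry measure. Its density is bounded above and below, and it is exact, hence mixing \cite{Ren,Par,Rok}. Its image $\hm$ under $e$ has entropy $\log\beta$. It is the unique measure of maximal entropy on the $\beta$-shift, which is the closure of the set of greedy expansions \cite{Hof}.

\begin{definition}[$\beta$-normality]
A number $x\in[0,1)$ is \emph{$\beta$-normal} if $(\tau^nx)$ is $m_\beta$-equidistributed, or equivalently if $\hm$ is the only limit measure of $e(x)$.
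\end{definition}

The \emph{cylinder} of an admissible word $E$ of length $n$ is the set of $x$ with $e(x)\prefix n=E$. It has the form $[\pi(E),\pi(E)+b\beta^{-n})$ with $0<b\le1$. We call $n$ its order and $b$ its normalized length, and we call $E$ \emph{full} if $b=1$. Concatenations of full words are full, and $E0^g$ is full when $\beta^{-g}\le b$. A cylinder that is not full shares its right endpoint with its parent. Hence every greedy expansion has infinitely many full prefixes, and every normalized length other than $1$ is that of the rightmost cylinder of some order.

Among any $n+1$ consecutive cylinders of order $n$, one is full \cite{BW}. Consequently an interval of length $O(\beta^{-n})$ meets $O(n)$ cylinders of order $n$, and a subinterval of $[0,1)$ of length $(n+3)\beta^{-n}$ contains a full one.

An algebraic integer $\beta>1$ is \emph{Pisot} if its other conjugates lie in the open unit disc. It is \emph{Salem} if they lie in the closed disc and one lies on the circle. Put
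\[
\Lambda_n=\Bigl\{\sum_{j=1}^na_j\beta^{n-j}:a_j\in\Z,\ |a_j|\le k-1\Bigr\},\qquad\Lambda=\bigcup_n\Lambda_n .
\]
If $\beta$ is Pisot, then $\Lambda$ meets every bounded set in a finite set \cite{Gar}. If $\beta$ is not Pisot, then $\beta<k$, and Feng's theorem \cite{Feng} states that $\Lambda$ is dense in $\R$.

\begin{lemma}\label{lem:basic}
If $x=\pi(d)<1$ with $d\in\Sigma^\infty$, then $\dim^f_\FS(x)\le\dim_\FS(d)/\log_k\beta$. In particular $\dim^f_\FS\le1$. If a probability measure on $[0,1)$ gives every interval of length $\delta$ mass at most $\delta^{1-o(1)}$, then almost every point is $f$-normal.
\end{lemma}
\begin{proof}
The first claim follows from $0\le x-f(d\prefix n)\le A\beta^{-n}$. The second follows by taking $d=e(x)$ in \eqref{eq:fs}. For fixed $T$ and $s<1$, the set where $K^{T,f}_{k^{-n}}\le sn$ is covered by $k^{sn+1}$ intervals of length $2k^{-n}$. The Borel--Cantelli lemma gives the last claim.
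\end{proof}

\section{Equidistribution fails to characterize $f$-normality in non-Pisot bases}\label{sec:negative}

In this section $\beta$ is not Pisot, so $A>1$. Put $\psi(n)=\log n$ if $\beta$ is Salem, and $\psi(n)=n$ otherwise.

\subsection{Preliminary lemmas}

We begin with a criterion that rules out singular carries. Let $\nu$ be a compactly supported probability measure on $\R$, and let $t\ge1$ be an integer. For each positive multiple $n$ of $t$, let $x\mapsto\theta^n_x$ be a measurable family of probability measures on $\Lambda_n$. Consider the following conditions.
\begin{enumerate}
\item[(A)] If $X$ has law $\nu$ and, given $X$, the variable $W$ has law $\theta^n_X$, then $\beta^nX+W$ has law $\nu$.
\item[(B)] For every $\eps>0$ there is $L=L(\eps)\ge1$ such that, for every $n$, there are probability measures $\tilde\theta^n_x$ on $\Lambda_n$, $x\in\R$, with
\[
\int\|\theta^n_x-\tilde\theta^n_x\|\,d\nu(x)\le\eps,\qquad\|\tilde\theta^n_x-\tilde\theta^n_{x'}\|\le L\beta^n|x-x'|.
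\]
\item[(C)] $\limsup_n\psi(n)^{-1}\int H(\theta^n_x)\,d\nu(x)>0$.
\end{enumerate}

We use randomly shifted dyadic partitions, as in \cite{Var}. Let $W$ have a finitely supported law $\theta$, and let $U$ be independent and uniform on $[0,1]$. For $i\ge0$ put
\[
\mathcal C_i=\bigl(U,\lfloor2^i(W+U)\rfloor\bigr),\qquad h_i(\theta)=H(\mathcal C_{i+1}\mid\mathcal C_i),\qquad v_i(\theta)=4^i\,\E\Var(W\mid\mathcal C_i).
\]
The function $h_i$ is concave and translation invariant, and $\sum_ih_i(\theta)=H(\theta)-H(\mathcal C_0\mid U)$. We also have $0\le v_i\le1$ and $|v_i(\theta)-v_i(\theta')|\le\|\theta-\theta'\|$. Indeed, for fixed $U$ the normalized conditional variance is an infimum of $\theta$-integrals of $[0,1]$-valued functions.

\begin{lemma}\label{lem:variance}
Under \textup{(A)} and \textup{(C)} there is $\kappa>0$ such that, for arbitrarily large $i$, some $n$ satisfies $\int v_i(\theta^n_x)\,d\nu(x)\ge\kappa$.
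\end{lemma}
\begin{proof}
Fix $n\ge2$ and write $\bar v_i=\int v_i(\theta^n_x)\,d\nu$. By (A), almost every $\theta^n_x$ is supported on an interval of length $\Delta=\operatorname{diam}\operatorname{supp}\nu$. So for almost all $x_1,\dots,x_q$,
\begin{equation}\label{eq:growth}
H(\theta^n_{x_1}*\dots*\theta^n_{x_q})\le C\psi(n)\log(2q).
\end{equation}
In general this holds because the support has at most $(2qk)^n$ points. If $\beta$ is Salem, the support consists of points of $\Z[\beta]$ that lie in an interval of length $q\Delta$ and have all other conjugates bounded by $qkn$. There are $O((qn)^{\deg\beta})$ such points.

We first claim that, for an absolute constant $j$ and all $\xi\in(0,1]$,
\begin{equation}\label{eq:count}
\#\{i\ge j:\bar v_i\ge\xi\}\le C\psi(n)\log(2/\xi).
\end{equation}
Let $q=\lceil4^{j+1}/\xi\rceil$. Choose $x_1,\dots,x_q$ independently from $\nu$, and then independent variables $W_a$ with laws $\theta^n_{x_a}$. Suppose $\bar v_i\ge\xi$, and condition each $W_a$ on $x_a$ and on its own variable $\mathcal C_i$, using independent shifts. The summands remain independent, and each is confined to an interval of length $2^{-i}$. Their total variance is $4^{-i}V$, where $V$ is a sum of independent $[0,1]$-valued variables and $\E V\ge4^{j+1}$. By Chebyshev's inequality, $V\ge4^j$ with probability at least $1/2$.

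On this event, condition also on the values of some summands, so that the remaining $V$ lies in $[4^j,4^j+1]$. By the Berry--Esseen theorem, the centered sum times $2^{i-j}$ is within $O(2^{-j})$ of the standard Gaussian in Kolmogorov distance. For a large absolute $j$, the sum therefore has $h_{i-j}\ge c_0$, where $c_0>0$ is absolute. By concavity, $\E\,h_{i-j}(\theta^n_{x_1}*\dots*\theta^n_{x_q})\ge c_0/2$. Summing over $i$ and using \eqref{eq:growth} proves \eqref{eq:count}.

Next we claim that $h_i(\theta)\le3v_i(\theta)^{1/6}$. Let $W,W'$ be conditionally independent copies given $\mathcal C_i$, and let $b$ be the probability that they lie in different halves of their cell. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, so $h_i\le\sqrt{2b}$. For any $\xi>0$, lying in different halves requires either that $W+U$ be within $\xi2^{-i}$ of the midpoint of the cell, or that $|W-W'|>\xi2^{-i}$. Hence $b\le2\xi+2v_i/\xi^2$, and $\xi=v_i^{1/3}$ gives the claim.

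Suppose now that $\bar v_i<2^{-a}$ for all $i\ge i_0\ge j$ and all $n$. The two claims and Jensen's inequality give
\[
\int H(\theta^n_x)\,d\nu\le C+i_0+C\psi(n)\sum_{l\ge a}(l+2)2^{-l/6}.
\]
If $a$ is large, this contradicts (C) whatever $i_0$ is. So we may take $\kappa=2^{-a}$.
\end{proof}

\begin{proposition}\label{prop:criterion}
If \textup{(A)}, \textup{(B)} and \textup{(C)} hold, then $\nu$ is not singular with respect to Lebesgue measure.
\end{proposition}
\begin{proof}
Put $\kappa_0=\beta^{-2t}\kappa/2$. A \emph{scale} is a power of $\beta^{-t}$. Call a law \emph{$(s,N)$-spread} if it is the law of $Y+Z$, with $Z=Z_1+\dots+Z_N$, where for some $\sigma$-algebra $\mathcal A$:
\begin{itemize}
\item $Y$ is $\mathcal A$-measurable;
\item given $\mathcal A$, the $Z_j$ are independent and centered;
\item $|Z_j|\le s$ and $\E Z_j^2\ge\kappa_0s^2$.
\end{itemize}

\noindent\textbf{Step 1 (transport).} Suppose that $\nu$ is within $\delta$ in total variation of a $(\beta^{-n}s,N)$-spread law, given by $Y+Z$. Fix $\eps$, and take $L$ and $\tilde\theta^n$ from (B). Given $\mathcal A$, draw $W$ from $\tilde\theta^n_Y$, independently of the $Z_j$. Since $\E|\beta^nZ|\le\sqrt Ns$, the law of $(Y+Z,W)$ is within
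\[
\delta'=\delta+\eps+L\sqrt N\,s
\]
of the joint law in (A). Hence $\nu$ is within $\delta'$ of the law of $\beta^nY+W+\beta^nZ$. Adjoining $W$ to $\mathcal A$ shows that this law is $(s,N)$-spread.

Suppose in addition that $\beta^{-t}s<2^{-i}\le s$, that $\int v_i(\theta^n_x)\,d\nu\ge\kappa$, and that $\delta'\le\kappa/2$. Then $\E\,v_i(\tilde\theta^n_Y)\ge\kappa-\delta'\ge\kappa/2$. Adjoin to $\mathcal A$ only the variable $\mathcal C_i$ of $W$, and use $W$ minus its conditional mean as one more summand. This shows that the law is $(s,N+1)$-spread.

\smallskip
\noindent\textbf{Step 2 (accumulation).} For every $N$ and $\delta>0$, we claim that $\nu$ is within $\delta$ of an $(s,N)$-spread law for all small scales $s$. This is trivial for $N=0$. Assume it for $N$, let $\delta\le\kappa/2$, and take $\eps=\delta/6$. By Lemma~\ref{lem:variance} and the second part of Step 1, $\nu$ is within $\delta/2$ of an $(s,N+1)$-spread law for arbitrarily small scales $s$. The first part of Step 1 transports these laws to any scale $s'$ with $L\sqrt{N+1}\,s'\le\delta/6$. The total error is at most $\delta$.

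\smallskip
\noindent\textbf{Step 3 (conclusion).} Put $\kappa_1=\beta^{-2t}\kappa_0$. Fix $\eps<\kappa_1/16$ and let $r=\eps/L(\eps)$. For each $N$ choose a scale with $\beta^{-t}r<\sqrt Ns\le r$. By Steps 1 and 2, $\nu$ is within $3\eps$ of an $(s,N)$-spread law $\lambda_N$. The conditional variance of its $Z$ is at most $r^2$ and has mean at least $\kappa_1r^2$. So it is at least $\kappa_1r^2/2$ with probability at least $\kappa_1/2$.

If $\nu$ were singular, some finite union $G$ of intervals, of total length below $r\sqrt{\kappa_1}/10$, would have $\nu(G)>1-\eps$. On the event just described, the Berry--Esseen theorem bounds the conditional probability of $G$ by $1/2$ once $N$ is large. Thus $1-4\eps\le\lambda_N(G)\le1-\kappa_1/4$, a contradiction.
\end{proof}

\subsection{Moves}

We shall build two expansions of one number simultaneously, one of them greedy.

\begin{definition}[Moves]
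The \emph{value} of a pair $(D,E)\in\Sigma^n\times\Sigma^n$ is $W=\beta^n(\pi(D)-\pi(E))\in\Lambda_n$. The pair \emph{sends} $c\in\R$ to $\beta^nc+W$. It is a \emph{move} if $E$ is full.
\end{definition}

A concatenation of moves is a move, and it acts by composition.

\begin{lemma}\label{lem:landing}
Let $c\in\R$ and $D'\in\Sigma^{n'}$, and let $J\subset[0,1)\cap(c+I(D'))$ be an interval. Let $n\ge n'$ satisfy $\beta^n|J|\ge2A$. If the cylinder of a full word $E\in\Sigma^n$ lies in the left half of $J$, then $D'$ extends to a word $D$ such that $(D,E)$ sends $c$ into $(-1,0]$. Such an $E$ exists if $\beta^n|J|\ge2(n+3)$.
\end{lemma}
\begin{proof}
The number $z=\beta^{n'}(\pi(E)-c-\pi(D'))$ satisfies $z\ge0$ and $A-z\ge\beta^{n'}|J|/2$. Repeat the following $n-n'$ times: append the digit $a=\min(k-1,\lfloor\beta z\rfloor)$ and replace $z$ by $\beta z-a$. This operation preserves $[0,1)$. Whenever its result is outside $[0,1)$, that result is at least $1$ and $A-z$ has been multiplied by $\beta$. Since $\beta^n|J|/2\ge A$, the final $z$ lies in $[0,1)$. The move sends $c$ to $-z$. The last claim was noted in Section~\ref{sec:prelim}.
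\end{proof}

The next two lemmas contain the arithmetic input. The first is close to an argument in \cite{AK}.

\begin{lemma}\label{lem:fork}
If $\beta$ is not Salem, there is $c_*\in\Lambda$ with $|c_*|<A$ and the following property. If two pairs of the same length have equal values, then the values of their prefixes of a common length never differ by $c_*$.
\end{lemma}
\begin{proof}
Such a difference has the form $\sum_{j=1}^ma_j\beta^{-j}$ with integers $|a_j|\le2k$. These sums are bounded for any absolute value $|\cdot|_v$ on $\Q(\beta)$ with $|\beta|_v>1$. So it suffices to find such an absolute value that is unbounded on $\Lambda\cap[-A,A]$.

If $\beta$ is not an algebraic integer, there is a non-archimedean absolute value with $|\beta|_v>1$. For transcendental $\beta$ it comes from the degree. Take $d\in\Sigma^\infty$ with $\pi(d)=1$. Then $\beta^n(1-\pi(d\prefix n))$ lies in $\Lambda\cap[0,A]$ and has absolute value $|\beta|_v^n$.

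Otherwise $\beta$ has a conjugate $\gamma\ne\beta$ with $|\gamma|>1$. Suppose that the corresponding embedding is bounded on $\Lambda\cap[-A,A]$. If $|a_j|\le k-1$ and $\pi(a)=0$, then all the numbers $\beta^n\pi(a\prefix n)$ lie in this set, so $\sum_ja_j\gamma^{-j}=0$. Hence $F(\pi(d))=\sum_jd_j\gamma^{-j}$, for $d\in\Sigma^\infty$, defines a continuous function on $[0,A]$.

Let $c\in\Lambda$, $z=\pi(d)$ and $z+c=\pi(d')$. The digits of $c$ followed by $d-d'$ form a sequence $a$ with $\pi(a)=0$. Therefore $F(z+c)-F(z)$ is the conjugate of $c$, which does not depend on $z$. Since $\Lambda$ is dense and $F(0)=0$, the function $F$ is linear. But $F(\beta^{-j})=\gamma^{-j}$ for $j=1,2$, which forces $\gamma=\beta$.
\end{proof}

\begin{lemma}\label{lem:salem}
If $\beta$ is Salem, it has a conjugate $\gamma$ with $|\gamma|=1$ such that the embedding $\beta\mapsto\gamma$ is unbounded on the set $F$ of values of moves that lie in $[-1,0]$.
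\end{lemma}
\begin{proof}
The set $F\subset\Z[\beta]$ is bounded, and so are its images at the conjugates inside the unit disc. It therefore suffices to show that $F$ is infinite. Suppose it is finite.

Let $E^{(m)}$ be the word of the rightmost cylinder of order $m$, and $b_m$ its normalized length. For large $m$, the pair $(0E^{(m)},10^m)$ is a move with value $-b_m$. So there are finitely many normalized lengths, and for some $g$ the word $E0^g$ is full for every admissible $E$.

Let $c\in\Lambda$ with $|c|\le A/2$. Write $c=\beta^l(\pi(D')-\pi(D''))$ with $D',D''\in\Sigma^l$, using enough leading zeros that $I(D')$ and $I(D'')$ lie in $[0,1)$. Their intersection $J$ has length at least $A\beta^{-l}/2$. For a large constant $m$ independent of $c$, the left half of $J$ contains a cylinder of order $l+m-g$, hence a full cylinder of order $l+m$. Apply Lemma~\ref{lem:landing} to $D'$ and to $D''$, with starting point $0$ and this same cylinder. We obtain $\beta^mc\in F-F+\Lambda_m$. Thus $\Lambda\cap[-A/2,A/2]$ is finite, contradicting the density of $\Lambda$.
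\end{proof}

If $\beta$ is Salem, fix this $\gamma$ and write $W^*$ for the image of $W$ under the embedding. Note that $\gamma$ is not a root of unity. For $|\zeta|=1$, the \emph{$\zeta$-gain} of a pair of length $n$ is
\[
\sum_{j\le n}(D_j-E_j)\re(\zeta\gamma^{-j})=\re(\zeta\gamma^{-n}W^*).
\]
Gains add under concatenation, with $\zeta$ replaced by $\zeta\gamma^{-n}$ in the second factor. Let $s_j(\zeta)=k-1$ if $\re(\zeta\gamma^{-j})>0$, and $s_j(\zeta)=0$ otherwise. Whenever $D_j=s_j(\zeta)$, the $j$th term of the gain is nonnegative, whatever $E_j$ is.

Let $X_0$ be the closure of the set of sequences $s(\zeta)$. These sequences code an irrational rotation. So $X_0$ is a subshift with $O(n)$ words of length $n$, and its runs of equal letters are bounded. If $\beta$ is not Salem, put $X_0=\{0^\infty\}$. In both cases let $\mathcal Z$ be the set of invariant measures on $X_0$. They all have entropy zero.

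Fix $\eta>0$ so small that $[-1,0]$ lies in the interior of
\[
K=[-A+\eta,\,1-\eta]
\]
and, in the Salem case, $\pi(X_0)\subset[2\eta,A-2\eta]$. A move is \emph{legal at $c$} if it sends $c$ into the interior of $K$. This is an open condition on $c$. For $c\in K$, the interval $[0,A]\cap(-c,1-c)$ has length at least $\eta$. So there is a constant $n_0$ such that each $c\in K$ has a \emph{starting word} $D_0\in\Sigma^{n_0}$ with $c+I(D_0)\subset(0,1)$.

\begin{lemma}\label{lem:steer}
Let $\beta$ be Salem. There is $\kappa_2>0$ such that, for all $c\in K$ and $|\zeta|=1$, some move of uniformly bounded length is legal at $c$ and has $\zeta$-gain at least $\kappa_2$.
\end{lemma}
\begin{proof}
By compactness, it suffices to find for each $(c,\zeta)$ a legal move with positive gain. Let $d$ begin with a starting word for $c$ and satisfy $d_j=s_j(\zeta)$ for $j>n_0$. Put $y=c+\pi(d)$ and $e=e(y)$. The pair $(d\prefix n,e\prefix n)$ sends $c$ to
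\[
c_n=\tau^ny-\pi(\sigma^nd)=\pi(\sigma^ne)-\pi(\sigma^nd).
\]
For $n\ge n_0$ this point lies in the interior of $K$, and the gain is nondecreasing in $n$ and at least $-kn_0$. If the gain tends to infinity, we stop at a large $n$ for which $e\prefix n$ is full.

Otherwise $\{j:d_j\ne e_j\}$ has density zero, because $(\gamma^{-j})$ is equidistributed on the circle. Hence $|c_n|$ takes arbitrarily small values with $n\ge n_0$. For such $n$ we have $\tau^ny\ge\eta$, so $\bigl((d\prefix n)0^g,(e\prefix n)0^g\bigr)$ is a move whenever $\beta^{-g}\le\eta$. It sends $c$ to $\beta^gc_n$.

By Lemma~\ref{lem:salem}, fix a move of some length $l$ with value $W\in[-1,0]$ and $|W^*|>2kn_0$. We can choose $g$, from a finite range independent of $n$, so that $\re(\zeta\gamma^{-n-g-l}W^*)\ge|W^*|/2$. The concatenation of the two moves then has positive gain. It sends $c$ to $\beta^{g+l}c_n+W$, so it is legal when $|c_n|$ is small enough.
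\end{proof}

We need two kinds of long moves, indexed by $\chi\in\{0,1\}$. Put $\mathcal T_0=\mathcal Z$ and $\mathcal T_1=\{\hm\}$.

\begin{lemma}\label{lem:long}
Fix $\chi$. For $c\in K$ and large $n$ there is a nonempty set of at least $\beta^{\chi n-o(n)}$ moves of length $n$, legal at $c$, with distinct words $E$ and with $\dist(\langle D\rangle,\mathcal T_\chi)=o(1)$. If $\beta$ is Salem and $\zeta$ is given, they can be chosen with $\zeta$-gain at least $-o(n)$. The error terms are uniform in $c$ and $\zeta$.
\end{lemma}
\begin{proof}
Let $n'=n-\lceil\sqrt n\rceil$, and let $D_0$ be a starting word for $c$. For $\chi=0$, extend $D_0$ to a word $D'$ of length $n'$, using the digits $s_j(\zeta)$ in the Salem case and zeros otherwise. Apply Lemma~\ref{lem:landing} with $J=c+I(D')$. Only $O(\sqrt n)$ positions are uncontrolled, so the resulting move has the stated properties.

For $\chi=1$, choose $z$ uniformly in $[0,1)$ and put
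\[
y=c+\pi(D_0)+\beta^{-n_0}z,\qquad D'=(D_0\,e(z))\prefix n',\qquad E'=e(y)\prefix n'.
\]
The law of $y$ has density at most $\beta^{n_0}$. By the ergodic theorem, $\dist(\langle D'\rangle,\hm)=o(1)$ with probability $1-o(1)$. In the Salem case, $\gamma$ is not an eigenvalue of the mixing system $(\tau,m_\beta)$. By the mean ergodic theorem, $\sum_jD'_j\gamma^{-j}$ and $\sum_jE'_j\gamma^{-j}$ are then also $o(n)$ with probability $1-o(1)$.

The values of $y$ that give a fixed pair $(D',E')$ form an interval $J\subset c+I(D')$, and there are $O(\beta^{n'})$ such intervals. So $|J|\ge\beta^{-n'}/n$ with probability $1-o(1)$. Each $E'$ has probability $O(\beta^{-n'})$. Hence at least $\beta^{n'}/C$ distinct words $E'$ occur in pairs with all these properties. Lemma~\ref{lem:landing} extends each such pair to a legal move of length $n$.
\end{proof}

We now randomize the moves. A family $(q_c)_{c\in K}$ of distributions on moves of length $t$, with $q_c$ supported on moves legal at $c$, defines a Markov chain on $K$. For a multiple $n$ of $t$, let $W_n$ be the value of the concatenation of the first $n/t$ moves. Let $\theta^n_c$ be the law of $W_n$ when the chain starts at $c$.

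\begin{lemma}\label{lem:chain}
Fix $\chi$. For all large $t$ there is such a family, Lipschitz in $c$, with the following properties.
\begin{enumerate}
\item Every move in the support of $q_c$ has $\dist(\langle D\rangle,\mathcal T_\chi)=o(1)$, and every word $E$ has $q_c$-probability at most $\beta^{-\chi t+o(t)}$, uniformly in $c$ as $t\to\infty$.
\item Every stationary measure of the chain is absolutely continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
We first define a distribution at each single point $c\in K$.

Suppose $\beta$ is not Salem. Write $c_*=\beta^l(\pi(D')-\pi(D''))$ with $D',D''\in\Sigma^l$, and let $D_0$ be a starting word for $c$. The intervals $c+I(D_0D')$ and $c+I(D_0D'')$ overlap in length $(A-|c_*|)\beta^{-n_0-l}$. The overlap contains an interval $J$, of length bounded below, inside one cylinder of order $n_0+l$. Lemma~\ref{lem:landing} gives two legal moves of bounded length whose prefixes of length $n_0+l$ have values differing by $c_*$. Choose one of them by a fair coin. Complete it to length $t$ by a uniformly chosen move from Lemma~\ref{lem:long}.

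Suppose $\beta$ is Salem. Given $\zeta$, first make $o(t)$ moves from Lemma~\ref{lem:steer}, enough for their gain to exceed the possible loss in Lemma~\ref{lem:long}. Complete to length $t$ by a uniformly chosen move from that lemma. All the resulting moves have positive $\zeta$-gain. So $W^*\ne0$, and the mean $\overline W_\zeta$ of $W^*$ satisfies $\re(\zeta\gamma^{-t}\overline W_\zeta)>0$. The finitely many vectors $\overline W_\zeta$ lie in no half-plane bounded by a line through $0$, so their convex hull contains $0$. Take a corresponding mixture of the distributions. It has $\E W^*=0$.

In both cases the moves used at $c$ are legal near $c$. A finite Lipschitz partition of unity on $K$ now gives the family $(q_c)$, and property 1 holds.

We next bound the atoms of $\theta^n_c$. Let $N=n/t$ and fix $w$. In the non-Salem case, each step first selects an element of the partition of unity and then tosses a fair coin. By Lemma~\ref{lem:fork}, at most one outcome of the coin is compatible with $W_n=w$. Hence $\theta^n_c(w)\le2^{-N}$.

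In the Salem case, $M_j=\gamma^{-jt}W_{jt}^*$ is a martingale. Its increments $\Delta$ satisfy $0<b\le|\Delta|\le B$ for constants depending on $t$. Such martingales have polynomially small atoms (compare \cite{GPZ}), by the following argument. Put $a=1/(4B^2)$. For $z\in\mathbb C$ and $s\ge1$, Hoeffding's lemma gives, conditionally on the past,
\[
\E\,e^{-a|z+\Delta|^2/s}\le\exp\Bigl(-\frac{ab^2}s-a|z|^2\Bigl(\frac1s-\frac1{2s^2}\Bigr)\Bigr)\le e^{-ab^2/s}\,e^{-a|z|^2/(s+1)}.
\]
Apply this with $s=1,\dots,N$, working backwards from the last increment. We obtain
\[
\theta^n_c(w)\le\E\exp\bigl(-a|M_N-\gamma^{-n}w^*|^2\bigr)\le N^{-ab^2}.
\]

So in both cases (C) holds for every stationary measure, and (A) is stationarity. Two chains started at $c$ and $c'$ can be coupled to make the same first $N$ moves, except with probability at most $C\sum_{j<N}\beta^{jt}|c-c'|$. This gives (B), with $\tilde\theta^n_x=\theta^n_c$ for the point $c\in K$ nearest to $x$. By Proposition~\ref{prop:criterion}, no stationary probability measure is singular.

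Finally, the chain maps absolutely continuous measures to absolutely continuous measures. So the absolutely continuous part of a stationary measure is stationary, and hence so is its singular part. The singular part must therefore vanish.
\end{proof}

\subsection{Construction of the two points}

Let $\mathcal G_0$ be the set of invariant measures on pairs $(d,e)$ whose first marginal lies in $\mathcal Z$ and whose second marginal is $\hm$. Let $\mathcal G_1=\{\hm\times\hm\}$. Both sets are closed and convex.

\begin{lemma}\label{lem:good}
For $\chi\in\{0,1\}$, $\eps>0$ and $c\in K$, there are $n\ge1/\eps$ and at least $\beta^{(\chi-\eps)n}$ moves of length $n$, legal at $c$, with distinct words $E$ and with $\dist(\langle(D,E)\rangle,\mathcal G_\chi)<\eps$.
\end{lemma}
\begin{proof}
Start the chain of Lemma~\ref{lem:chain} at a point $c_0$ drawn from a stationary measure. Let $(d,e)$ be the concatenation of its moves, and average the law of $(d,e)$ over the first $t$ shifts. Let $\Gamma_t$ be the set of shift-invariant measures obtained in this way.

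Since the chain stays bounded, $c_0=\pi(e)-\pi(d)$. Thus $(d,e)\prefix n$ determines $c_0$ up to $O(\beta^{-n})$. As $c_0$ has an absolutely continuous law, their mutual information is at least $n\log\beta-o(n)$. By property 1, the entropy of $(d,e)\prefix n$ given $c_0$ is at least $n(\chi\log\beta-o_t(1))$, where $o_t(1)\to0$ as $t\to\infty$. Hence every measure in $\Gamma_t$ has entropy at least $(1+\chi)\log\beta-o_t(1)$.

Let $\lambda$ be a limit of measures from $\Gamma_t$ as $t\to\infty$. By upper semicontinuity, $h(\lambda)\ge(1+\chi)\log\beta$. Its first marginal lies in $\mathcal T_\chi$ and so has entropy $\chi\log\beta$. Its second marginal is carried by the $\beta$-shift and must have entropy at least $\log\beta$, so it equals $\hm$.

If $\chi=1$, it follows also that the mutual information $I_n$ of $d\prefix n$ and $e\prefix n$ under $\lambda$ is $o(n)$. This forces independence, by a standard argument. Given $l$ and $\xi>0$, exactness gives $H(d\prefix l\mid\sigma^Md)\ge H(d\prefix l)-\xi$ for some $M\ge l$. Considering $q$ blocks of length $l$ spaced $M$ apart, we get $I_{qM}\ge q(I_l-\xi)$. Hence $I_l=0$. In both cases, therefore, $\lambda\in\mathcal G_\chi$.

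Fix $t$ so large that $\Gamma_t$ lies within $\eps/2$ of $\mathcal G_\chi$ and the term $o(t)$ in property 1 is below $\eps t/2$. Now start the chain at $c$. It is a Feller chain on a compact space, so almost surely every limit of its empirical measures is stationary \cite{Bre}. Apply the law of large numbers for martingale differences to each finite string of moves. It follows that almost surely all limit measures of $(d,e)$ lie in $\Gamma_t$.

So for a large multiple $n$ of $t$, the move $(d,e)\prefix n$ satisfies the distance condition with probability at least $1/2$. Each value of $e\prefix n$ has probability at most $\beta^{-(\chi-\eps/2)n}$. This gives the required number of moves.
\end{proof}

\begin{proposition}\label{prop:points}
For each $\chi\in\{0,1\}$ there are $x\in[0,1)$ and $d\in\Sigma^\infty$ with $x=\pi(d)$ such that every limit measure of $(d,e(x))$ lies in $\mathcal G_\chi$. For $\chi=1$, the number $x$ can be chosen $f$-normal.
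\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:good} with $\eps=1/j$. By compactness, finitely many of the resulting families serve all $c\in K$. Let $L_j$ be the greatest length among them. Start at $c=0$, and in stage $j=1,2,\dots$ make $jL_{j+1}$ moves. Choose each move uniformly from a family that is legal at the current point, the family being selected by a fixed rule.

Let $(d,e)$ be the concatenation. The current point stays in $K$, so $\pi(d)=\pi(e)=:x$. The length of each move is a vanishing fraction of the length before it. By convexity, all limit measures of $(d,e)$ lie in $\mathcal G_\chi$.

The point $x$ lies in the closure of the cylinder of every prefix of $e$. If it were outside one of these cylinders, it would be the right endpoint of all later ones. The tails of $e$ at all late boundaries between moves would then be the same sequence, namely the limit of the rightmost words. So $e$ would be eventually periodic, which is impossible since its limit measure is $\hm$. Hence $x<1$ and $e=e(x)$.

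Let $\chi=1$. The words $E$ within a family are distinct, so $e$ determines the moves successively. Thus each cylinder of order $n$ contains $x$ with probability at most $\beta^{-n+o(n)}$. An interval of length $\beta^{-n}$ meets $O(n)$ such cylinders. By Lemma~\ref{lem:basic}, $x$ is almost surely $f$-normal.
\end{proof}

\begin{theorem}\label{thm:zero}
If $\beta$ is not Pisot, there is a $\beta$-normal number $x$ with $\dim^f_\FS(x)=0$. If $\beta$ is not Salem either, then $x=\pi(d)$ for a sequence $d\in\Sigma^\infty$ whose nonzero digits have density zero.
\end{theorem}
\begin{proof}
Take $\chi=0$ in Proposition~\ref{prop:points}. The only limit measure of $e(x)$ is $\hm$, and every limit measure of $d$ is carried by $X_0$. Apply \eqref{eq:fs} and Lemma~\ref{lem:basic}.
\end{proof}

\begin{theorem}\label{thm:noerror}
If $\beta$ is not Pisot, there is no probability measure $\rho$ on $[0,1]$ such that the $f$-normal numbers are exactly the $x$ for which $(r_n(x))$ is $\rho$-equidistributed.
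\end{theorem}
\begin{proof}
Suppose $\rho$ has this property, and let $\rho_l$ be the image of $m_\beta$ under $r_l$. Almost every number is $f$-normal by Lemma~\ref{lem:basic}. So $\frac1N\sum_{l\le N}\rho_l\to\rho$ weakly, by dominated convergence.

Take the $f$-normal number $x=\pi(d)$ given by Proposition~\ref{prop:points} with $\chi=1$. We can approximate $x$ by $d\prefix n$, or by $e(x)\prefix(n-l)$ followed by a best word for $\tau^{n-l}x$. Hence
\[
r_n(x)\le\min\{r_l(\tau^{n-l}x),\ \pi(\sigma^nd)\}\qquad(n\ge l).
\]
The function $r_l$ has finitely many discontinuities, and the only limit measure of $(d,e(x))$ is $\hm\times\hm$. Averaging over $n$ therefore gives
\[
\int s\,d\rho(s)\le\int\phi\,d\rho_l,\qquad\text{where }\phi(s)=\int\min(s,z)\,dm_\beta(z).
\]
Averaging over $l$ gives $\int s\,d\rho\le\int\phi\,d\rho$. Since $\phi(s)<s$ for $s>0$, the measure $\rho$ is the point mass at $0$. But $r_n(0)=0$ for all $n$, while $\dim^f_\FS(0)=0$. This is a contradiction.
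\end{proof}

\section{Pisot bases and the equidistribution characterization}\label{sec:pisot}

In a Pisot base the set of possible carries $F=\Lambda\cap[-A-1,A+1]$ is finite. We first show that no name is more compressible than the greedy one.

\begin{proposition}\label{prop:pisotdim}
If $\beta$ is Pisot, then $\dim^f_\FS(x)=\dim_\FS(e(x))/\log_k\beta$ for all $x\in[0,1)$. In particular, $x$ is $f$-normal if and only if it is $\beta$-normal.
\end{proposition}
\begin{proof}
One inequality is Lemma~\ref{lem:basic}. For the other we may assume $x>0$, so that $f(w)=\pi(w)$ whenever $f(w)$ is close to $x$. Fix a transducer $T$ and an integer $l\ge1$, and write $e=e(x)$.

Let $|\pi(w)-x|<\beta^{-n}$, and pad $w$ with zeros. For $j\le n$ the carry $c_j=\beta^j(\pi(w\prefix j)-\pi(e\prefix j))$ lies in $F$, and
\[
\pi(e_{j+1}\cdots e_{j+l})=c_j+\pi(w_{j+1}\cdots w_{j+l})-\beta^{-l}c_{j+l}.
\]
An admissible word is determined by its length and its image under $\pi$. So each block of $e$ is determined by the corresponding block of $w$ and two carries.

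We define a transducer $T'$ that works in rounds. It stores the current carry, a state of $T$, and a bounded buffer of unused output of $T$. In each round it reads $b=\lceil\log_k(3|F|)\rceil$ symbols. These specify the next carry and one of three ways to obtain the next block of $w$:
\begin{itemize}
\item simulate $T$ on the input until the buffer has $l$ letters, and remove them;
\item read the block literally;
\item use $0^l$.
\end{itemize}
It then outputs the block of $e$. Use the first option while the block lies within the unpadded word $w$, the second at most once, and the third afterwards. This gives
\[
K^{T'}\bigl(e\prefix l\lfloor n/l\rfloor\bigr)\le K^T(w)+bn/l+l.
\]
Hence $\dim_\FS(e)\le\liminf_nK^{T,f}_{\beta^{-n}}(x)/n+b/l$. Let $l\to\infty$ and take the infimum over $T$. The last assertion follows from \eqref{eq:fs} and the uniqueness of the measure of maximal entropy.
\end{proof}

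\begin{proposition}\label{prop:pisoterror}
If $\beta$ is Pisot, there is an absolutely continuous probability measure $\rho$, depending only on $\beta$ and $k$, such that $x$ is $\beta$-normal if and only if $(r_n(x))$ is $\rho$-equidistributed.
\end{proposition}
\begin{proof}
Let $R_n$ be the set of values in $[-A,A]$ of the pairs $(w,e(x)\prefix n)$, $w\in\Sigma^n$. Then $0\in R_n\subset F$, and
\[
r_n(x)=\min\{\tau^nx-c:\ c\in R_n,\ c\le\tau^nx\}.
\]
A carry that leaves $[-A,A]$ never returns. So $R_0=\{0\}$ and $R_{n+1}=R_n\cdot e_{n+1}$, where $R\cdot a=(\beta R+\Sigma-a)\cap[-A,A]$. This action of digits on sets preserves inclusion.

Choose an admissible word $u$ that maximizes the cardinality of $\{0\}\cdot u$. If $e(x)\prefix n$ ends in $u$, then $R_n\supset\{0\}\cdot u$, and equality holds by maximality. Consequently
\begin{equation}\label{eq:sync}
r_n(x)=r_l(\tau^{n-l}x)\qquad\text{whenever }u\text{ occurs in }e_{n-l+1}\cdots e_n.
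\end{equation}
By ergodicity, the $\hm$-probability $\eps_l$ that a block of length $l$ avoids $u$ tends to $0$. The function $r_l$ is piecewise linear with slope $\beta^l$, so the image $\rho_l$ of $m_\beta$ under $r_l$ is absolutely continuous. By \eqref{eq:sync}, $\|\rho_n-\rho_l\|\le\eps_l$ for $n\ge l$. So $\rho_l$ converges in total variation to an absolutely continuous measure $\rho$.

If $x$ is $\beta$-normal, then $(r_l(\tau^{n-l}x))_n$ is $\rho_l$-equidistributed, and it agrees with $(r_n(x))$ outside a set of density $\eps_l$. Letting $l\to\infty$ shows that $(r_n(x))$ is $\rho$-equidistributed.

Conversely, suppose $(r_n(x))$ is $\rho$-equidistributed. Since $\tau^nx\in r_n(x)+F$, every limit of the empirical measures of $(\tau^nx)$ is dominated by a finite sum of translates of $\rho$. Such a limit is absolutely continuous. It therefore gives no mass to the discontinuities of $\tau$, so it is invariant and equals $m_\beta$.
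\end{proof}

For $\beta=k$ we have $r_n(x)=k^nx\bmod1$ and $\rho$ is Lebesgue measure, so we recover Wall's theorem. We can now state the full dichotomy.

\begin{theorem}\label{thm:main}
Let $k\ge2$ be an integer, let $1<\beta\le k$, and let $f$ be the base-$\beta$ enumerator with digits $0,\dots,k-1$. The following are equivalent.
\begin{enumerate}
\item $\beta$ is a Pisot number.
\item For some probability measure $\rho$ on $[0,1]$, the $f$-normal numbers are exactly the $x\in[0,1)$ for which $\bigl(\beta^n(x-a^f_n(x))\bigr)_{n\ge1}$ is $\rho$-equidistributed.
\item The $f$-normal numbers are exactly the $\beta$-normal numbers.
\item Every $\beta$-normal number $x$ has $\dim^f_\FS(x)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:pisotdim} and~\ref{prop:pisoterror}, statement 1 implies the others. If 1 fails, then 2 fails by Theorem~\ref{thm:noerror}, and 3 and 4 fail by Theorem~\ref{thm:zero}.
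\end{proof}

\section{Random digits in bases that are neither Pisot nor Salem}\label{sec:random}

Let $p$ be a probability vector on $\Sigma$ with positive entries. Let $d$ have law $p^\infty$, and let $\mu$ be the law of $\pi(d)$. For $k=2$ this is a possibly biased Bernoulli convolution. Write $\omega(\delta)$ for the largest $\mu$-mass of a closed interval of length $\delta$. For some $l$ the intervals $I(0^l)$ and $I((k-1)^l)$ are disjoint, and a short interval misses one of them. So $\omega(\delta)\le(1-\min_ap_a^l)\,\omega(\beta^l\delta)$ for small $\delta$. Hence $\omega(\delta)\le C\delta^\alpha$ for some $\alpha>0$.

Fix $u\in\R$, and put $x=u+\pi(d)\bmod1$, $e=e(x)$ and $c_n=\tau^nx-\pi(\sigma^nd)$. Then $c_n=\beta c_{n-1}+d_n-e_n$. Let $\mathcal F_n$ be generated by $c_0$ and $(d,e)\prefix n$. Given $\mathcal F_n$, the sequence $\sigma^nd$ has law $p^\infty$ conditioned on $\pi(\sigma^nd)\in I_n$. Here $I_n\subset[0,A]$ is an $\mathcal F_n$-measurable interval with $c_n+I_n\subset[0,1)$. Put $g_n=\mu(I_n)$.

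\begin{lemma}\label{lem:limit}
We have $\E g_n^{-1/2}\le C$, uniformly in $u$ and $n$. Almost surely, every weak limit $\mathbb P$ of the empirical measures of $(c_n,\sigma^nd)$ is absolutely continuous with respect to $\nu\times p^\infty$, where $\nu$ is the first marginal of $\mathbb P$.
\end{lemma}
\begin{proof}
Fix an atom of $\mathcal F_n$ and an integer $l\ge1$. For each next block $D\in\Sigma^l$, there are at most $Cl$ possible next blocks $E$ of $e$. Let $g_{D,E}$ be the resulting value of $g_{n+l}$, so that $\sum_{D,E}p(D)g_{D,E}=g_n$. The words $D$ for which $I(D)$ meets $I_n$ have total probability at most $g_n+2\omega_l$, where $\omega_l=\omega(A\beta^{-l})$. By the Cauchy--Schwarz inequality,
\[
\E\bigl[g_{n+l}^{-1/2}\mid\mathcal F_n\bigr]=\frac1{g_n}\sum_{D,E}p(D)g_{D,E}^{1/2}\le\Bigl(\frac{Cl(g_n+2\omega_l)}{g_n}\Bigr)^{1/2}\le\sqrt{Cl}+\sqrt{2Cl\omega_l}\;g_n^{-1/2}.
\]
Fix $l$ so that the last coefficient is at most $1/4$. For $n<l$, each $d\prefix n$ lies in boundedly many atoms, so $\E g_n^{-1/2}$ is bounded. The first claim follows.

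By Jensen's inequality, $V_n=g_n^{-1/4}$ satisfies $\E[V_{n+l}\mid\mathcal F_n]\le C+V_n/2$. It is also bounded in $L^2$. Apply the strong law for martingale differences along residue classes modulo $l$. This gives $\limsup_N\frac1N\sum_{n<N}V_n\le2C$ almost surely.

Let $\phi(c,d)\in[0,1]$ be continuous and depend on finitely many digits. By the same strong law, $\phi(c_n,\sigma^nd)-\E[\phi(c_n,\sigma^nd)\mid\mathcal F_n]$ averages to $0$ almost surely. The conditional expectation is at most $V_n^4\int\phi(c_n,\cdot)\,dp^\infty$. Separating the times with $V_n>M$, we obtain
\[
\int\phi\,d\mathbb P\le M^4\int\phi\,d(\nu\times p^\infty)+2C/M\qquad\text{for all }M>0.
\]
Almost surely this holds for a countable dense family of $\phi$, and then it extends to indicators of Borel sets. This proves absolute continuity.
\end{proof}

\begin{theorem}\label{thm:random}
Let $1<\beta<k$ be neither Pisot nor Salem, and let $p$ be a probability vector on $\Sigma$ with positive entries. For every $u\in\R$ and $p^\infty$-almost every $d$, the number $u+\sum_jd_j\beta^{-j}\bmod1$ is $\beta$-normal.
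\end{theorem}
\begin{proof}
Let $\mathbb P$ be a limit as in Lemma~\ref{lem:limit}. We must show that under $\mathbb P$ the variable $y=c+\pi(d)$ has law $m_\beta$. Its law has no atoms, because $\mu$ has none. So $\mathbb P$ is invariant under $(y,d)\mapsto(\tau y,\sigma d)$.

Suppose the law of $y$ is not $m_\beta$. Then the invariant event that $y$ is not $\beta$-normal has positive probability. Condition on this event, and call the new measure $\mathbb P$ and its first marginal $\nu$. It is still invariant, and it has a density $\varphi(c,d)$ with respect to $\nu\times p^\infty$. The measure $\nu$ is singular, since an absolutely continuous part would give an absolutely continuous part of the law of $y$.

Let $W_n(c,d)$ be the value of the pair $\bigl(d\prefix n,\ e(c+\pi(d)\bmod1)\prefix n\bigr)$, and let $\theta^n_c$ be its conditional law given $c$. We verify the hypotheses of Proposition~\ref{prop:criterion} with $t=1$, which gives a contradiction. Condition (A) follows from invariance.

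\smallskip
\noindent\textbf{Condition (B).} Approximate $c\mapsto\varphi(c,\cdot)$, within $\eps/2$ in $L^1(\nu\times p^\infty)$, by a Lipschitz map $c\mapsto\tilde\varphi(c,\cdot)$ from $\R$ to the probability densities in $L^1(p^\infty)$. Choose $\xi>0$ with $\mathbb P(y<\xi)<\eps/2$. Let $\tilde\theta^n_c$ be the law of $W_n(c-\xi\beta^{-n}U,d)$, where $d$ has density $\tilde\varphi(c,\cdot)$ and $U$ is independent and uniform on $[0,1]$. This family has Lipschitz constant at most $\beta^n/\xi+C$. The perturbation of $c$ changes $W_n$ only if $\tau^ny<\xi$. By invariance, this has $\mathbb P$-probability below $\eps/2$.

\smallskip
\noindent\textbf{Condition (C).} Fix $c$ and $w$, and work under $p^\infty$ with $u=c$. Let $\xi>0$, and consider an atom of $\mathcal F_j$ with $g_j\ge\xi$. The length of $I_j$ is bounded below in terms of $\xi$, so $I(D_0)\subset I_j$ for a word $D_0$ of bounded length.

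As in Lemma~\ref{lem:chain}, write $c_*$ using words $D',D''$. The overlap of $c_j+I(D_0D')$ and $c_j+I(D_0D'')$ contains an interval $J$, of length bounded below, inside one cylinder of order $|D_0D'|$. Extend $D_0D'$ and $D_0D''$ to words $D$ of a fixed length $l=l(\xi)$ with $c_j+I(D)\subset J$. Each of these two continuations has conditional probability at least $q=\min_ap_a^l$. If $j+l\le n$, then by Lemma~\ref{lem:fork} one of them is incompatible with $W_n=w$.

Let $N=\lfloor n/l\rfloor$, and let $G_n$ be the event that $g_j\ge\xi$ for at least half of the times $j=0,l,\dots,(N-1)l$. Conditioning successively at these times gives
\[
p^\infty\bigl(G_n\cap\{W_n=w\}\bigr)\le(1-q)^{N/2}.
\]
By Lemma~\ref{lem:limit} and Markov's inequality, $p^\infty(G_n^c)\le C\sqrt\xi$, uniformly in $c$ and $n$. So we can fix $\xi$ and $M$ such that $G_n\cap\{\varphi\le M\}$ has $\mathbb P$-probability at least $1/2$ for all $n\ge l$. This event contributes at most $M(1-q)^{N/2}$ to each atom of $\theta^n_c$. By concavity of entropy,
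\[
\int H(\theta^n_c)\,d\nu(c)\ge\frac N4\log\frac1{1-q}-C,
\]
which proves (C).
\end{proof}

If $H(p)<\log\beta$ and $u=0$, then by Lemma~\ref{lem:basic} almost none of the sums lying in $[0,1)$ is $f$-normal. By Proposition~\ref{prop:pisotdim}, the conclusion of Theorem~\ref{thm:random} therefore fails for such $p$ in every Pisot base.

\section{Discussion and open questions}

Among positional enumerators with digits $0,\dots,k-1$, the equidistribution description of $f$-normality holds precisely in Pisot bases. The negative half concerns equidistribution of the scaled errors, or of the greedy orbit, with respect to a fixed measure. Some restriction of this kind is necessary, since for a fixed $f$ the sequence $a^f_n(x)$ determines $x$.

Theorem~\ref{thm:main} includes Salem bases, but our proof there chooses the digits adaptively. We do not know whether Theorem~\ref{thm:random} holds for Salem bases. What is missing is a lower bound of order $\log n$ for the entropy of the carry when the digits are independent. We also do not know whether, in a Salem base, a $\beta$-normal number can have an expansion whose nonzero digits have density zero.

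It would also be interesting to treat arbitrary real digit sets, and enumerators generated by similarities with unequal ratios. In both settings one may ask whether finiteness of the set of carries remains the exact condition for an equidistribution criterion.

\end{document}
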